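# Sparse Inverse Covariance Estimation with a Constant Number of Sparse Inversions

Claude

*Autonomous unpublished manuscript*

## Abstract

The BIGQUIC algorithm for the $\ell_1$-regularized Gaussian MLE converges superlinearly with an inexact Hessian. That guarantee is asymptotic. It assumes exact gradients, exact subproblem solutions and strict complementarity, and it bounds neither the total work nor the sparsity of the iterates. We give a randomized algorithm that needs none of these three assumptions. From the first iteration on, it reduces the error by any prescribed factor $\theta$, so it can also attain any order of convergence up to two. Its iterates are at most twice as dense as a given bound for the solution. An iteration computes selected entries of *one* sparse inverse. The remaining work is nearly linear in the dimension $p$, and polynomial in $1/\theta$, the condition number, the arboricity of the solution and a margin parameter. For large $p$, a constant number of inversions therefore gives accuracy $1/\mathrm{poly}(p)$. In exact arithmetic, with $n$ samples, $m$ nonzeros in the solution and $O(m)$ nearly tight optimality conditions, the leading term of the *total* cost is $O(np^2+pm)$, which does not involve the condition number.

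## 1 Introduction

Let $S$ be the sample covariance matrix of $n$ observations of a Gaussian vector in $\mathbb R^p$, and let $\lambda>0$. We consider the sparse estimator

$$X^*=\arg\min_{X\succ0}\{-\log\det X+\operatorname{tr}(SX)+\lambda\|X\|_1\}.\tag{1}$$

The smooth part has gradient $S-X^{-1}$. When $p$ is large, the main expense is access to $X^{-1}$, which is typically dense even if $X$ is sparse.

Hsieh, Sustik, Dhillon, Ravikumar and Poldrack [9] introduced BIGQUIC, a proximal Newton method that recomputes columns of $X^{-1}$ as it needs them. Their main rate theorem gives asymptotic order $1+q$, for $0<q\le1$, when the Hessian error is of the order of the $q$-th power of the optimality residual. It requires exact gradients, exactly solved subproblems and strict complementarity.

Later work has weakened such hypotheses for general proximal Newton methods. It covers inexact subproblems [12, 13], inexact oracles [16], global iteration bounds through self-concordance [17] and, most recently, degenerate solutions [11]. These results count outer iterations, each of which contains a large lasso problem. They do not keep the iterates sparse.

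For (1) itself, G-ISTA [7] converges linearly, with one inversion per step and a step count that grows with a bound on the condition number. The dual method in [17] replaces inversions by products of $p\times p$ matrices. Closest to our approach, Atchadé, Mazumder and Chen [3] estimate $X^{-1}$ by Monte Carlo sampling, which saves work at low accuracy. Zhang, Fattahi and Sojoudi [20] obtain nearly linear time after thresholding $S$. They need thresholding to identify the graph and the graph to have a sparse Cholesky factor, which excludes even bounded-degree expanders.

How many times must the inverse really be evaluated? We show that $\log(\sqrt p/\varepsilon)/\log(1/\theta)$ evaluations of selected entries suffice for accuracy $\varepsilon$. Apart from one scan of $S$, the additional work scales as $p/\theta^2$. Taking $\theta=p^{-c}$ makes the number of evaluations constant for $\varepsilon=1/\mathrm{poly}(p)$. In the regime described in Section 4, our bound for the entire solve is no larger than the bound in [9] for a single iteration.

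Three ingredients give this result:

- We sketch the *change* in the inverse, and threshold in such a way that sketching errors matter only on the unknown support of $X^*$.
- A pruning rule keeps the inner iterates sparse and bounded, even when the graph has hubs.
- A filter makes the next outer iterate well conditioned, without a line search or a determinant.

Section 2 describes the obstacles, and Section 3 gives the algorithm. Section 4 states the guarantees and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Difficulties in avoiding repeated inversion

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The soft-thresholding function $\mathcal S(z,t)=\operatorname{sign}(z)\max\{|z|-t,0\}$ acts entrywise on matrices. Let $W^*=(X^*)^{-1}$ and $E^*=\operatorname{supp}X^*$. Optimality says that

$$X^*=\mathcal S(X^*-h(S-W^*),h\lambda)\quad\text{for all }h>0.\tag{2}$$

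In particular $|S_{ij}-W^*_{ij}|\le\lambda$, with equality on $E^*$.

Call a symmetric matrix *$d$-orientable* if each unordered pair in its support, including diagonal pairs, can be assigned to one of its endpoints so that no index receives more than $d$ pairs. Up to a constant factor, the least such $d$ is the arboricity of the graph. Trees have $d\le2$, and graphs of maximum degree $\Delta$ have $d\le\Delta+1$.

We assume $p\ge2$ and that bounds on the spectrum and sparsity of $X^*$ are given. After rescaling $S$ and $\lambda$, these are integers $\kappa,m,d$, with $d\le p$, such that

$$I\preceq X^*\preceq\kappa I,\qquad |E^*|\le m\le2dp,\qquad X^*\text{ is }d\text{-orientable}.$$

Fix an accuracy $\varepsilon$, a margin $\gamma$ with $0<\varepsilon\le\gamma\le1$, and a failure probability $\delta$. Define

$$N=\#\{(i,j)\notin E^*:\ |S_{ij}-W^*_{ij}|\ge\lambda-2\gamma\}.$$

Strict complementarity, condition (8) of [9], says that $N=0$ for small enough $\gamma$. We allow any $N$, and the algorithm need not know it.

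We count arithmetic operations on real numbers. The data are read-only, and an entry of $S$ costs $O(n)$. Throughout, **$\Lambda$ denotes a quantity bounded by a fixed polynomial in $\kappa$, $d$, $1/\gamma$ and $\log(p/(\varepsilon\delta))$.** Its value may change between occurrences.

**Difficulty in sketching the gradient.** A few random matrix-vector products leave noise in all $p^2$ entries of the estimate, and its total size far exceeds the signal. We use an error bar for each entry to underestimate the proximal step in absolute value. This does no harm outside $E^*$, and on $E^*$ orientability bounds the total error.

**Difficulty in controlling the spectrum.** The initial error can have order $\sqrt p$. At that distance, progress in Frobenius norm does not imply positive definiteness. We therefore let the inner iterates be indefinite and repair only the outer ones.

Call a symmetric matrix $X$ *admissible* if it has at most $2m$ nonzeros and $\frac12I\preceq X\preceq2\kappa I$. The identity is admissible.

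## 3 The proposed algorithm

For an integer $\ell\ge4$, put

$$h=\frac1{5\ell},\quad \alpha=\frac1{40\ell^2\kappa^2},\quad \xi=10\kappa e^{-\ell},\quad D=2d+\frac{32d}{\alpha^2},\quad R=4\kappa\lceil\sqrt D\rceil.$$

Lemma 5 below supplies a number $\Gamma\ge2$ bounded by a polynomial in $\ell,\kappa,d,\log p$. We take the least $\ell\ge4$ for which

$$p\xi\le\frac{\alpha\varepsilon}{128\,\Gamma}.\tag{3}$$

Then $\ell=O(\log(\kappa p/\varepsilon))$, and $1/\alpha$, $D$, $R$ and $\Gamma$ are all at most $\Lambda$.

### 3.1 Access to the inverse

A *selected inversion* of an admissible $X$ on a symmetric index set $F$ returns the entries $(X^{-1})_{ij}$, $(i,j)\in F$, symmetrically and each within $\xi$. Any routine may be used. The next lemma records two classical ones; the second combines ideas from [8] and [18].

**Lemma 1.** *A selected inversion can be done in $O(m+|F|)$ memory with $O(pm\sqrt\kappa\,\ell)$ operations. With probability one, it can also be done in the same memory with $O(p(m+|F|))$ operations.*

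Everywhere else we replace $1/x$ by a polynomial that behaves well on indefinite matrices.

**Lemma 2.** *There is an explicit polynomial $\psi$ of degree $O(\ell R^2)$ such that $|\psi(x)-1/x|\le\xi$ on $[\frac12,2\kappa]$ and the following holds. Define*

$$T(Z)=\mathcal S(Z-h(S-\psi(Z)),h\lambda).$$

*For symmetric $Z,Z'$ of spectral norm at most $R$,*

$$h\|\psi(Z)-\psi(Z')\|\le\|Z-Z'\|,\qquad \|T(Z)-X^*\|\le(1-\alpha)\|Z-X^*\|+p\xi.\tag{4}$$

If $Z$ has $O(Dp)$ nonzeros, multiplying $\psi(Z)$ by a vector costs $\Lambda p$. We estimate entries from such products by applying CountSketch [4] with bit tests [5] to each row. Here $\tilde O$ hides powers of $\log(pk/\delta)$.

**Lemma 3 (Sketch).** *Let $M$ be symmetric, with rows $M_i$, and let $k\ge1$. Using $\tilde O(k)$ products with $M$ and $\tilde O(pk)$ further operations, we can compute numbers $a_i$ and a symmetric $\hat M$ with $\tilde O(pk)$ nonzeros such that, with probability at least $1-\delta$,*

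$$\|M_i\|\le a_i\le2\|M_i\|,\qquad |\hat M_{ij}-M_{ij}|\le\min(a_i,a_j)/\sqrt k\quad\text{for all }i,j.$$

### 3.2 Control of sparsity and spectrum

The first procedure is a weighted form of the peeling used for degeneracy orderings [14].

**Lemma 4 (Prune).** *Given a symmetric $U$, we can compute a $D$-orientable $Z$, with row norms at most $2\kappa$, such that*

$$\|Z\|_2\le R,\qquad\|Z-X^*\|\le(1+\alpha/4)\|U-X^*\|.$$

*The cost is $O((p+|\operatorname{supp}U|)\log p)$.*

The second procedure deletes indices responsible for outlying eigenvalues. Its use of a trace-of-powers potential follows filtering methods in robust statistics, such as [6].

**Lemma 5 (Restore).** *Given an output $Z$ of Prune and a number $\eta\ge\|Z-X^*\|$, we can compute in $\Lambda p$ operations a matrix $X^+$ that, with probability at least $1-\delta$, is admissible and satisfies $\|X^+-X^*\|\le\Gamma\eta$.*

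### 3.3 Summary of the algorithm

Before the first iteration we scan $S$ once, at cost $O(np^2)$, and store its entries on

$$Q=\{(i,j):|S_{ij}|\ge\lambda-\gamma\}.$$

Each iteration computes one accurate gradient and corrects it by random estimates of differences, as in variance reduction [10]. Raising the penalty to keep iterates sparse is familiar from homotopy methods [19]. Here the increase is determined by the error bars.

---

**Algorithm 1: one outer iteration**

**Input:** an admissible $X$. Write $W=\psi(X)$; this matrix is accessed through products.

1. Use Sketch to find $\tilde W$ within $\gamma/4$ of $W$ in every entry. Form the free set
$$F=\operatorname{supp}X\cup\{(i,j):|S_{ij}-\tilde W_{ij}|\ge\lambda-\gamma\}.$$
2. Perform a selected inversion of $X$ on $F$, and call the values $\hat W_{ij}$. Compute the residual
$$\rho=p\xi+\tfrac12\Big(\sum_{(i,j)\in F}\big[X_{ij}-\mathcal S(X_{ij}-h(S_{ij}-\hat W_{ij}),h\lambda)\big]^2\Big)^{1/2}.$$
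3. Choose $\theta\in(0,\frac12]$ and set
$$\eta=\frac{2\theta\rho+\varepsilon}{4\Gamma},\quad \nu=\frac{\theta\alpha}{4\Gamma},\quad \bar r=\frac\eta\nu,\quad \chi=\frac{\alpha\nu}{16},\quad \tau=\frac{\chi\bar r}{\sqrt m},\quad k=\Big\lceil\frac{289d}{\chi^2}\Big\rceil.$$
4. Sketch $W$ again, with entrywise error at most $\chi\gamma$, to define $\hat W$ outside $F$. Let $u_{ij}=2\xi$ on $F$ and $u_{ij}=\chi\gamma$ elsewhere.
5. Set $Z=X$. Repeat $\lceil2\alpha^{-1}\log(2/\nu)\rceil$ times:
   - Apply Sketch with parameter $k$ to $M=\psi(Z)-W$. Let $b_{ij}=u_{ij}+\min(a_i,a_j)/\sqrt k$.
   - Compute the nonzero entries of
   $$U_{ij}=\mathcal S\big(Z_{ij}-h(S_{ij}-\hat W_{ij}-\hat M_{ij}),\ h(\lambda+b_{ij}+\tau)\big).$$
   - Set $Z=\mathrm{Prune}(U)$.
6. Return $X^+=\mathrm{Restore}(Z,\eta)$.

---

## 4 Convergence Analysis

Our main theorem holds at every admissible point, however far it is from the solution.

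**Theorem 1.** *Let $X$ be admissible and $r=\|X-X^*\|$. The factor $\theta\in(0,\frac12]$ may depend on $\rho$. With probability at least $1-\delta$:*

*(a) The residual satisfies $\alpha r/2\le\rho\le r+\varepsilon$.*

*(b) The output $X^+$ is admissible, and $\|X^+-X^*\|\le\max\{\theta r,\varepsilon\}$.*

*(c) The iteration uses one selected inversion, on at most $3m+N+16r^2/\gamma^2$ entries. It can be implemented with $O(N)+\Lambda np\min\{\theta^{-2},p\}$ other operations and $O(N)+\Lambda p\min\{\theta^{-2},p\}$ memory.*

The proof is in Appendix 6.2. Tying $\theta$ to the residual gives a global, non-asymptotic counterpart of the rate theorem in [9].

**Theorem 2.** *Let $0<q\le1$. Start from any admissible $X_0$, use $\theta_t=\min\{\frac12,\rho_t^q\}$, and write $r_t=\|X_t-X^*\|$. Then, with failure probability at most $\delta$ per iteration,*

$$r_{t+1}\le\max\big\{\varepsilon,\ \min\{r_t/2,\ 2r_t^{1+q}\}\big\}\qquad(t=0,1,2,\dots).$$

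A very small $\theta$ makes the sketches as large as dense matrices. To bound the total work and memory, we keep $\theta$ fixed.

**Theorem 3.** *For any $\theta\in(0,\frac12]$, an admissible matrix within $\varepsilon$ of $X^*$ can be found, with probability at least $1-\delta$, using at most*

$$t_*=\frac{\log(\sqrt p/\varepsilon)}{\log(1/\theta)}$$

*selected inversions, each on at most $19m+N$ entries. The total number of operations is*

$$O\Big(np^2+t_*\,p\min\big\{m+N,\ m\sqrt\kappa\log(\kappa p/\varepsilon)\big\}\Big)+\Lambda np/\theta^2,$$

*and the memory is $O(N)+\Lambda p/\theta^2$.*

Both theorems are proved in Appendix 6.3.

**Choice of $\theta$.** With $\theta=\frac12$, the memory is $O(N)+\Lambda p$, and at most $\log_2(\sqrt p/\varepsilon)$ inversions are used.

Now take $\theta=p^{-c}$ for a fixed $0<c<\frac12$, and let $\varepsilon,\delta\ge p^{-O(1)}$. Suppose that $\kappa,d,1/\gamma\le p^{c_0}$, where $c_0>0$ is small enough in terms of $c$. Then $t_*=O(1)$ and $\Lambda p/\theta^2=o(p^2)$, so the total cost is

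$$O(np^2+pm)\quad\text{if }N=O(m),\qquad O(np^2+pm\sqrt\kappa\log p)\quad\text{for every }N.$$

In comparison, the bound in [9] for *one* BIGQUIC iteration is $O(np^2+pm\,T_{\rm CG}T_{\rm outer})$, even with ideal clustering and iterates assumed to have $O(m)$ nonzeros. Here $T_{\rm CG}$ is the number of conjugate gradient steps and $T_{\rm outer}$ is the number of sweeps.

**Size of $N$.** Since $\|W^*\|^2\le p$, we have

$$N\le\#\{(i,j):|S_{ij}|\ge\lambda-3\gamma\}+p/\gamma^2.$$

Suppose that $\lambda\ge2\max_{ij}|S_{ij}-\Sigma_{ij}|$ for the population covariance $\Sigma$, as is usual in statistical analyses. Taking $\gamma=\min\{1,\lambda/12\}$ then gives $N\le16\|\Sigma\|^2/\lambda^2+p/\gamma^2$.

## 5 Limits of the result

The guarantees concern Algorithm 1, not unmodified BIGQUIC, and they require the bounds $\kappa,m,d$ as input. The polynomial $\Lambda$ has high degree. The gain is therefore asymptotic in $p$, and we report no experiments. We do not analyze rounding errors. In particular, the second routine of Lemma 1 depends on exact conjugacy, so the bound with $\sqrt\kappa$ is the more relevant one for floating-point computation.

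When $m=O(p)$, a polynomial improvement on the $pm$ term would have consequences for cycle detection, even if there were no need to scan $S$.

**Theorem 4.** *Let $0<c<1$. Suppose that, for every constant $C$, problem (1) can be solved to Frobenius accuracy $p^{-C}$ in time $O(p^{2-c})$, with high probability, on the following instances: $S\succ0$ is given as a list of $O(p)$ nonzeros, and $X^*$ is $3$-orientable with condition number at most $2$. Then, for every fixed $k\ge3$, a directed $k$-cycle in a graph with $s$ edges can be detected in randomized time $O(s^{2-c}\log s)$.*

This would refute the $k$-Cycle Hypothesis of [2]; we claim only the implication. The proof, in Appendix 6.4, uses the idea of reading cycle counts from a spectral sum, which Musco et al. [15] applied to triangles.

## 6 Appendix

We use two elementary facts.

**Fact A.** If $\phi$ is $L$-Lipschitz on an interval containing the spectra of symmetric matrices $A$ and $B$, then $\|\phi(A)-\phi(B)\|\le L\|A-B\|$.

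Indeed, for orthonormal eigenpairs $(x_i,v_i)$ of $A$ and $(y_j,w_j)$ of $B$,

$$\|\phi(A)-\phi(B)\|^2=\sum_{i,j}(\phi(x_i)-\phi(y_j))^2(v_i^Tw_j)^2.$$

**Fact B.** If $A$ is $D$-orientable with row norms at most $b$, then $\|A\|_2\le2b\sqrt D$.

To see this, write $A=B+B^T$, where $|B_{ij}|\le|A_{ij}|$ and each row of $B$ has at most $D$ nonzeros. By Cauchy–Schwarz, $\|Bx\|^2\le D\sum_{ij}B_{ij}^2x_j^2\le Db^2\|x\|^2$.

### 6.1 Proofs of the lemmas

**Proof of Lemma 1.** The condition number of $X$ is at most $4\kappa$. Conjugate gradients (CG) therefore finds each column of $X^{-1}$ within $\xi$ in $O(\sqrt\kappa\,\ell)$ steps. Processing the columns one at a time gives the first bound.

For the second, note that the discriminant of the characteristic polynomial of $X\operatorname{diag}(y)$ is a nonzero polynomial in $y$. This follows by induction on the dimension. Choose $y_1,\dots,y_{p-1}>0$ so that the leading block has distinct eigenvalues, which are necessarily positive. Setting $y_p=0$ adds the eigenvalue zero.

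Let $G$ be diagonal with independent uniform entries in $[1,2]$. Then $A=GXG$ is similar to $XG^2$, so it almost surely has simple spectrum. CG on $A$ with a Gaussian right-hand side thus almost surely produces $p$ nonzero conjugate directions $v_1,\dots,v_p$. Conjugacy gives

$$A^{-1}=\sum_j\frac{v_jv_j^T}{v_j^TAv_j}.$$

Accumulate this sum on $F$ as the directions are generated, and use $X^{-1}=GA^{-1}G$. Each step costs $O(m+|F|)$. ∎

**Proof of Lemma 2.** Put $y=1-x^2/R^2$ and $j=R^2/(4\kappa^2)$, an integer that is at least $4$. Define the polynomials

$$\omega(x)=\frac{1-y^{4\ell R^2}}{x^2}+(1-y^j)^{4\ell},\qquad \psi(x)=1-\int_1^x\omega(z)\,dz.$$

On $[-R,R]$, the first term of $\omega$ lies between $(1-e^{-4\ell x^2})/x^2$ and $4\ell$. The second lies in $[0,1]$. There are two cases for the lower bound.

- If $x^2\le4\ell\kappa^2$, the first term is at least $1/(8\ell\kappa^2)$, because its lower bound decreases in $x^2$.
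- Otherwise $y^j\le e^{-\ell}$, and the second term is at least $1-4\ell e^{-\ell}\ge\frac12$.

Hence $\alpha\le h\omega\le1$ on $[-R,R]$.

On $[\frac12,2\kappa]$, the first term is within $4e^{-\ell}$ of $x^{-2}$. Also $y^j\ge(1-1/j)^j\ge\frac14$, so the second term is at most $(3/4)^{4\ell}\le e^{-\ell}$. Integration gives $|\psi(x)-1/x|\le\xi$.

On $[-R,R]$, the function $h\psi$ is $1$-Lipschitz and $x+h\psi(x)$ is $(1-\alpha)$-Lipschitz. Now (4) follows from Fact A, equation (2), nonexpansiveness of soft-thresholding, and $\|\psi(X^*)-W^*\|\le\sqrt p\,\xi$. ∎

**Proof of Lemma 3.** Products with $O(\log(p/\delta))$ Gaussian vectors give the $a_i$, by the usual $\chi^2$ tail bound.

Hash the coordinates independently into $B=\lceil40k(2\lceil\log_2p\rceil+1)\rceil$ buckets, and give them independent random signs. For a row $x$, record the signed sum in each bucket. For each bit of the coordinate index, also record the signed sums over the two halves of the bucket defined by that bit. Each recorded sum is obtained for all rows at once by one product with $M$.

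Fix $j$, and remove the contribution of $x_j$ from the sums belonging to its bucket. Each remaining sum has second moment at most $\|x\|^2/B$. By Chebyshev's inequality and a union bound, with probability at least $0.9$ all of them have magnitude at most $\|x\|/(2\sqrt k)$.

On this event, the bucket sum multiplied by the sign of coordinate $j$ estimates $x_j$ within $\|x\|/(2\sqrt k)$. If also $|x_j|>\|x\|/\sqrt k$, choosing the half of larger magnitude for each bit spells out $j$.

Repeat this $O(\log(p/\delta))$ times and list all decoded indices. Estimate each listed coordinate by the median of its bucket estimates, and all others by zero. By a Chernoff bound and a union bound over $(i,j)$, every row $i$ has entrywise error at most $\|M_i\|/\sqrt k$ with the required probability. Finally, take $\hat M_{ij}$ from whichever of rows $i,j$ has the smaller $a$, breaking ties by index. ∎

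**Proof of Lemma 4.** Regard the off-diagonal nonzeros of $U$ as undirected edges with weights $|U_{ij}|$. Repeat the following until no vertex remains.

- If some vertex has degree less than $D$, keep its remaining edges for the output, assign them to it, and remove it from the working graph.
- Otherwise, discard a lightest remaining edge.

The kept edges and the diagonal form a $D$-orientable matrix $U'$.

Fix $t>0$, and consider the first moment, if any, at which an edge of weight at least $t$ is about to be discarded. If the working graph has $v$ vertices, it has at least $Dv/2$ edges, all of weight at least $t$. At most $dv$ of them belong to $E^*$. This graph contains every edge of weight at least $t$ that is ever discarded. Hence

$$\#\{\text{discarded edges in }E^*\text{ of weight}\ge t\}\le\frac{2d}{D-2d}\,\#\{\text{edges outside }E^*\text{ of weight}\ge t\}.$$

The ratio equals $\alpha^2/16$. Integrating against $2t\,dt$ shows that the discarded part on $E^*$ has norm at most $(\alpha/4)\|U-X^*\|$. Discarding entries outside $E^*$ only reduces the error. Thus $\|U'-X^*\|\le(1+\alpha/4)\|U-X^*\|$.

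Next clip the diagonal to $[-\kappa,\kappa]$. For $i=1,\dots,p$ in turn, scale down the off-diagonal part of row and column $i$, if necessary, so that it has norm at most $\kappa$. Each operation is a Euclidean projection onto a convex set containing $X^*$, so it does not increase the error. No entry grows in magnitude, so all final row norms are at most $2\kappa$. Fact B gives $\|Z\|_2\le R$. Sorting the edges dominates the cost. ∎

**Proof of Lemma 5.** Obtain $A$ from $Z$ by zeroing all entries of magnitude at most $\eta/\sqrt m$. At most $m$ entries outside $E^*$ survive, and $\|A-X^*\|\le2\eta$. Fact B gives $\|A\|_2\le R$.

*A small exceptional set.* Let $B$ index the rows of $A-X^*$ whose squared norm exceeds $1/(128D)$. Then

$$|B|\le K:=\lfloor512D\eta^2\rfloor.$$

The matrix $A-X^*$ is $2D$-orientable. By Fact B, its principal submatrix on $B^c$ has spectral norm at most $\frac14$. Put

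$$C=\frac{2A-(\kappa+1)I}{\kappa},\qquad\beta=\frac1{2\kappa}.$$

Writing $C_V$ for a principal submatrix, we have $\|C_{B^c}\|_2\le1-\beta$ and $\|C\|_2\le3R$.

*The filter.* Let

$$s=\lceil\beta^{-1}\log(2p)\rceil,\qquad J=\lceil128\beta^{-2}(\log p+2s\log(3R))\rceil.$$

Start with $V=\{1,\dots,p\}$ and perform $J$ rounds. In each round, estimate the row norms of $(C_V)^s$ within a factor of two, as in Lemma 3. Remove the $\min\{K,|V|\}$ indices with the largest estimates. The total cost is $\Lambda p$.

We claim that $\|C_V\|_2\le1$ at the end. Consider a round in which $\mu=\|C_V\|_2>1$. Let $w_i=((C_V)^{2s})_{ii}$ be the squared row norms, and let $\Phi=\sum_iw_i\ge\mu^{2s}$.

Eigenvalues of magnitude at most $(1-\beta/2)\mu$ contribute at most $pe^{-\beta s}\mu^{2s}\le\Phi/2$ to $\Phi$. For any other eigenvalue, split its unit eigenvector $v$ into its parts on $B$ and $B^c$. This gives

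$$(1-\beta/2)\mu\le|v^TC_Vv|\le(1-\beta)+2\mu\|v_B\|,$$

so $\|v_B\|\ge\beta/4$. It follows that $\sum_{i\in B\cap V}w_i\ge\beta^2\Phi/32$. Since $|B|\le K$ and the $w_i$ are known within a factor of four, the removed indices have total weight at least $\beta^2\Phi/128$.

Let $V'$ be the remaining set. Apply Jensen's inequality $(v^TC_Vv)^{2s}\le v^T(C_V)^{2s}v$ to an orthonormal eigenbasis of $C_{V'}$, padded with zeros. Summing gives

$$\operatorname{tr}(C_{V'})^{2s}\le\sum_{i\in V'}w_i\le(1-\beta^2/128)\Phi.$$

If the final spectral norm exceeded one, so would all earlier ones. The final potential would then be at most $p(3R)^{2s}e^{-J\beta^2/128}\le1$, a contradiction. This proves the claim.

*The output.* Let $X^+$ agree with $A$ on $V\times V$ and with $I$ elsewhere. Its spectrum lies in $[\frac12,\kappa+\frac12]$. Its support lies in $E^*\cup\operatorname{supp}A$, which has at most $2m$ elements. So $X^+$ is admissible. At most $JK$ indices were removed, and each row of $I-X^*$ has norm at most $\kappa$. Hence

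$$\|X^+-X^*\|^2\le4\eta^2+2JK\kappa^2\le\Gamma^2\eta^2,\qquad\Gamma:=(4+1024JD\kappa^2)^{1/2}.\qquad∎$$

### 6.2 Proof of Theorem 1

Since $r\le2\kappa\sqrt p$, any $\theta<\varepsilon/(2\kappa\sqrt p)$ may be raised to that value without changing the bound in (b). We do so. There are then at most $\Lambda$ randomized calls. Give each one fresh randomness and failure probability $\delta/\Lambda$, and suppose that all succeed.

We will use the bounds

$$\|W-X^{-1}\|_2\le\xi\le\gamma/4,\qquad \|X^{-1}-W^*\|=\|X^{-1}(X^*-X)W^*\|\le2r.\tag{5}$$

The first of them implies $|\hat W_{ij}-W_{ij}|\le u_{ij}$ for every pair.

**The free set.** Let $H=\{(i,j):|\tilde W_{ij}-W^*_{ij}|>\gamma\}$. On $H$, the entries of $X^{-1}-W^*$ exceed $\gamma/2$ in magnitude. By (5), $|H|\le16r^2/\gamma^2$.

A pair in $F\setminus(H\cup\operatorname{supp}X)$ satisfies $|S_{ij}-W^*_{ij}|\ge\lambda-2\gamma$, so it lies in $E^*$ or is counted by $N$. A pair in $E^*\setminus F$ satisfies $|S_{ij}-W^*_{ij}|=\lambda$ and $|S_{ij}-\tilde W_{ij}|<\lambda-\gamma$, so it lies in $H$. Therefore

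$$|F|\le3m+N+16r^2/\gamma^2,\qquad |E^*\setminus F|\le16r^2/\gamma^2.\tag{6}$$

**The residual.** Outside $F$ we have $X_{ij}=0$ and $|S_{ij}-W_{ij}|<\lambda$. Thus $X-T(X)$ vanishes there, and

$$\big|\,2(\rho-p\xi)-\|X-T(X)\|\,\big|\le2hp\xi\le p\xi.$$

By (4), $\alpha r-p\xi\le\|X-T(X)\|\le2r+p\xi$. Hence

$$\alpha r/2\le\rho\le r+2p\xi,\tag{7}$$

which with (3) proves (a). Step 3, together with (3) and (7), also gives

$$r\le2\rho/\alpha\le\bar r,\qquad 2p\xi\le\chi\bar r=\alpha\eta/16.\tag{8}$$

**One inner step.** Suppose that $\|Z\|_2\le R$ and $\|Z-X^*\|\le2\bar r$. By (4) and (8), $h\|M\|\le\|Z-X\|\le3\bar r$.

The estimate $\hat W_{ij}+\hat M_{ij}$ is within $b_{ij}$ of $\psi(Z)_{ij}$. The threshold defining $U_{ij}$ exceeds $h\lambda$ by $h(b_{ij}+\tau)$. It follows that

$$|U_{ij}|\le|T(Z)_{ij}|,\qquad |U_{ij}-T(Z)_{ij}|\le h(2b_{ij}+\tau).$$

Use the first inequality outside $E^*$, where $X^*$ vanishes, and the second on $E^*$. This gives

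$$\|U-X^*\|\le\|T(Z)-X^*\|+2h\Big(\sum_{E^*}b_{ij}^2\Big)^{1/2}+h\tau\sqrt m.\tag{9}$$

By (6) and (8),

$$\Big(\sum_{E^*}u_{ij}^2\Big)^{1/2}\le2p\xi+4\chi\bar r.$$

Charging each pair in $E^*$ to its assigned endpoint gives

$$\sum_{E^*}\min(a_i,a_j)^2\le2d\sum_ia_i^2\le8d\|M\|^2.$$

Since $h\le1/20$, the middle term of (9) is at most

$$p\xi+\chi\bar r+6\sqrt{8d/k}\,\bar r\le p\xi+2\chi\bar r.$$

The last term of (9) is at most $\chi\bar r$. With (4) and (8), we obtain

$$\|U-X^*\|\le(1-\alpha)\|Z-X^*\|+\alpha\eta/4.$$

**The inner loop.** Let $\Delta_j$ be the error of $Z$ after $j$ inner steps. Initially $\Delta_0=r\le\bar r$ and $\|X\|_2\le R$. Lemma 4 preserves the spectral bound, and whenever $\Delta_j\le2\bar r$ it gives

$$\Delta_{j+1}\le(1-3\alpha/4)\Delta_j+3\alpha\eta/8.$$

Since $\eta\le\bar r$, induction yields

$$\Delta_j\le\eta/2+(1-3\alpha/4)^j\bar r\le2\bar r.$$

At the end of the loop, the error is at most $\eta/2+\nu\bar r/2=\eta$. Lemma 5 therefore applies. Its output is admissible and, by (7) and (3),

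$$\|X^+-X^*\|\le\Gamma\eta=\theta\rho/2+\varepsilon/4\le(\theta r+\varepsilon)/2.$$

This proves (b).

**Time and memory.** A pair in $Q$ lies in $E^*$, is counted by $N$, or satisfies $|W^*_{ij}|>\gamma$. Hence $|Q|\le m+N+p/\gamma^2$. Moreover,

$$F\subseteq Q\cup\operatorname{supp}\tilde W\cup\operatorname{supp}X.$$

Since $\|W\|_2\le3$, Lemma 3 estimates $W$ with entrywise error $\sigma$ when its parameter is $\lceil36/\sigma^2\rceil$. We build $F$ by merging sorted lists. Thus $|F|\le N+\Lambda p$, and steps 1 and 2 cost $O(N)+\Lambda np$ apart from the inversion.

We have $1/\chi\le\Lambda/\theta$, and both $X$ and $Z$ have $O(Dp)$ nonzeros. Every sketch in steps 4 and 5 therefore takes $\Lambda p/\theta^2$ operations and memory.

It remains to find the nonzeros of $U$ without scanning all pairs. They lie in $\operatorname{supp}Z\cup\operatorname{supp}\hat M\cup\mathcal L$, where

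$$\mathcal L=\{(i,j):|S_{ij}-\hat W_{ij}|>\lambda+u_{ij}+\tau\}.$$

On $\mathcal L$ we have $|S_{ij}-W_{ij}|>\lambda+\tau$. So $\mathcal L\subseteq F$, and one scan of $F$ before the inner loop finds it. The same inequality gives $|W_{ij}-W^*_{ij}|>\tau$ on $\mathcal L$. By (5) and (8),

$$|\mathcal L|\le(2r+p\xi)^2/\tau^2\le9m/\chi^2.$$

Each inner step thus examines at most $\Lambda p/\theta^2$ pairs, at cost $O(n+\log p)$ per pair. There are at most $\Lambda$ steps, and Prune and Restore fit within the same bounds.

If $\theta^{-2}>p$, replace the sketches in steps 4 and 5 by products with the $p$ coordinate vectors. These give the matrices exactly, and every list has at most $p^2$ elements. Together with (6), this proves (c). ∎

### 6.3 Proofs of Theorems 2 and 3

For Theorem 2, if $r_t\le\varepsilon$, then Theorem 1(b) gives $r_{t+1}\le\varepsilon$. Otherwise Theorem 1(a) gives $\rho_t\le2r_t$. Then $\theta_t\le\min\{\frac12,2r_t^q\}$, and (b) gives the claim. ∎

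For Theorem 3, start from $X_0=I$, whose inverse is known and whose error is at most $\kappa\sqrt p$. Use the factor $\theta\gamma/\kappa$ in the first iteration and $\theta$ afterwards. For $t\ge1$, Theorem 1 gives

$$r_t\le\max\{\varepsilon,\theta^t\gamma\sqrt p\}\le\gamma\sqrt p.$$

So $\lceil t_*\rceil$ iterations suffice, and at most $t_*$ of them need an inversion. By (6), each inversion requests at most $19m+N$ entries.

Run each iteration with failure probability $\delta/\lceil t_*\rceil$, using whichever routine of Lemma 1 is cheaper. Add the initial scan and the costs in Theorem 1(c). The factors $\lceil t_*\rceil$ and $(\kappa/\gamma)^2$ in the sketching cost are absorbed into $\Lambda$. The $O(N)$ operations per iteration are absorbed into the first term of the stated bound, since $N\le p^2\le pm$. ∎

### 6.4 Proof of Theorem 4

**From cycles to a trace.** Delete isolated vertices. Color the others uniformly at random with $\mathbb Z_k$, and keep only the edges from a color $i$ to color $i+1$ [1]. A given $k$-cycle survives with probability at least $k^{-k}$.

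Replace each kept edge by an undirected path, of length three if $i=0$ and length two otherwise. Add isolated vertices so that the order is $p=\Theta(s)$ with $p\ge10$. Let $A$ be the adjacency matrix. Every edge has an endpoint of degree two, so $I+A$ is $3$-orientable.

The graph has $L=2k+1$ cyclically ordered levels, with edges only between consecutive levels. Since $L$ is odd, a closed walk of length $L$ must move in the same direction at every step. Thus $\operatorname{tr}A^L>0$ exactly when a directed $k$-cycle survived.

Put $t=p^{-(L+3)}$ and $X^\circ=I-tA$. By the Neumann series, $t^{-L}\operatorname{tr}(X^\circ)^{-1}$ is the sum of three terms:

- an integer multiple of $1/t$;
- the integer $\operatorname{tr}A^L\in[0,1/t)$;
- a remainder of size at most $2/p^2$.

It therefore suffices to find $\operatorname{tr}(X^\circ)^{-1}$ within $t^L/4$.

**From the trace to problem (1).** Let $P$ zero the entries outside $E=\operatorname{supp}X^\circ$, and set $V^\circ=P((X^\circ)^{-1})$. Let $\mathcal B$ be the closed ball of radius $t/3$ about $X^\circ$, among symmetric matrices supported on $E$.

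Every $X\in\mathcal B$ has the same signs as $X^\circ$ and has spectrum in $[0.9,1.1]$. It also satisfies

$$\|X^{-1}-(2I-X)\|\le8t^2p^2\le t/4.\tag{10}$$

By Fact A, the map $G(X)=P(X^{-1}+X)$ is $\frac14$-Lipschitz on $\mathcal B$.

Suppose that $V$ is symmetric, supported on $E$, and satisfies $\|V-V^\circ\|\le t/4$. Then $X\mapsto G(X)-V$ is a contraction of $\mathcal B$ into itself. Its fixed point $X_V$ satisfies

$$P(X_V^{-1})=V,\qquad\|X_V-X^\circ\|\le\tfrac43\|V-V^\circ\|.$$

Take $\lambda=t$ and $S=V-t\operatorname{sign}(X^\circ)$, which is positive definite because $\|S-I\|<1$. The matrix $X_V$ satisfies the optimality conditions of (1) on $E$ by construction, and outside $E$ by (10). So $X_V$ solves an instance of the assumed kind.

Call the solver, then symmetrize, restrict to $E$ and round, to obtain $X'$ with $O(\log p)$-bit entries and $\|X'-X_V\|\le t^{L+1}$. Set $V'=V+X'-X^\circ$. Then

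$$\|V'-V^\circ\|\le\|G(X_V)-G(X^\circ)\|+t^{L+1}\le\tfrac13\|V-V^\circ\|+t^{L+1}.$$

By (10), we may start from $V=I+tA$. After $O(\log p)$ calls the error is at most $2t^{L+1}$, so $\operatorname{tr}V$ has the required accuracy. Repeating the coloring $O(k^k)$ times completes the reduction. ∎
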